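# The Marginal Expected Value of Perfect Information Supermartingale: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dempster (1981) asserted that the multiplier process of the nonanticipativity constraints in an infinite horizon stochastic programme is a nonanticipative supermartingale. As printed, the assertion is false: each of its two parts fails for an unconstrained concave quadratic problem. Given an integrable multiplier, we determine exactly when it can be normalized to satisfy each part. The supermartingale inequality can be achieved if and only if the centred multiplier has integrable adapted lower bounds, which includes every bounded multiplier. Nonanticipativity can be achieved if and only if the centred multiplier vanishes. Both proofs take a few lines. We also show that the conditional tail sum of the absolute centred multipliers is always a nonanticipative supermartingale for the decision maker's filtration. It is the marginal value of perfect information whenever the multiplier is the Fréchet derivative of the perturbation function.

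## CONTENTS

1. Introduction
2. The Dynamic Recourse Problem and Its Perturbations
3. Characterization of Equivalent Multipliers
4. The Marginal Value Supermartingale
5. An Extension Without Multipliers
6. Acknowledgements

## 1. INTRODUCTION

This paper examines, by elementary means, the theorem of Dempster (1981) on the *marginal expected value of perfect information* (EVPI). Formula (a.b) of that paper is cited as D(a.b).

Let $\xi_1,\xi_2,\dots$ be *observations* on a probability space $(\Xi,\Sigma,\mu)$. Let $\Sigma_t$ be the completed σ-field generated by the history $\xi^t=(\xi_1,\dots,\xi_t)$, with $\Sigma_0$ trivial, and write $E_t:=E\{\cdot\mid\Sigma_t\}$. A process is *nonanticipative* if its $t$-th term is $\Sigma_{t-1}$-measurable for each $t$. The *dynamic recourse problem* is to choose bounded nonanticipative *decisions* $x_t\in\mathbb R^n$ attaining

$$\text{(RP)}\qquad \sup_x\ E\sum_{t\ge1}f_t(\xi,x)\qquad\text{s.t.}\quad x_t\in P_t,\quad g_t(\xi^t,x^t)\in Q_t\quad\text{a.s.},\quad t\ge1 .$$

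Dempster attaches an integrable row vector multiplier $\rho_t$ to the constraint $x_t=E_{t-1}x_t$. His Lemma 4.1 and Theorem 4.2 state, respectively, that

$$\text{(N)}\qquad \rho_t=E_{t-1}\rho_t\qquad(t\ge1),$$

$$\text{(S)}\qquad \rho_t\ge E_t\rho_s\qquad(1\le t<s).$$

Inequalities and absolute values are taken coordinatewise, and relations between random variables hold almost surely. His argument identifies $\rho$ with a derivative of the optimal value through a sensitivity theorem of Lempio and Maurer (1980), and then compares perturbations made at different times.

Multipliers of this kind were constructed for convex finite horizon problems by Rockafellar and Wets (1976). Pennanen and Perkkiö (2018) relaxed the existence conditions, Dentcheva and Ruszczyński (2020) treated nonlinear problems, and Evstigneev, Vanaei and Zhitlukhin (2025) treated teams. The closest later work is Dempster (2004). According to its abstract, it shows that the total EVPI process, and a marginal process defined through a supremum norm, are nonanticipative nonnegative supermartingales. We have not compared its proofs with ours, and we claim no priority for the idea of passing to a nonnegative marginal process.

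**We do not prove the 1981 statement at its printed strength, because it is false.** After fixing definitions in §2, we give counterexamples to (N) and to (S) in §3. In §4 we prove each property under a necessary and sufficient condition, so that no valid case is lost. We then give a corrected theorem which applies to every multiplier. As in Dempster's §4, the multiplier is taken as given, and none of his results is used in the proofs. A version requiring no multiplier appears in §5.

## 2. THE DYNAMIC RECOURSE PROBLEM AND ITS PERTURBATIONS

We treat the infinite horizon. For a finite horizon, truncate all sums. Decisions of dimension less than $n$ are padded with zeros.

Let $U$ be the space of sequences of $\Sigma$-measurable random $n$-vectors with $\|x\|:=\sup_t\|x_t\|_\infty<\infty$. Let $X\subset U$ consist of the sequences, nonanticipative or not, which satisfy the constraints displayed in (RP). Assume that $F(x):=\sum_t f_t(\xi,x)$ is integrable for $x\in X$, put $f(x):=EF(x)$, and fix an optimal policy $x^0$.

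The *perturbation function* is

$$\pi(z):=\sup\{f(x):x\in X,\ \ x_t-E_{t-1}x_t+z_t=0\ \text{ for all }t\}.\tag{2.1}$$

Applying $E_{t-1}$ to the constraint shows that it is infeasible unless $z$ belongs to

$$Z:=\{z\in U:E_{t-1}z_t=0\text{ for all }t\}.$$

Derivatives of $\pi$, and regularity assumptions on the perturbed constraints, must therefore be understood relative to $Z$.

The *Lagrangian* is

$$\phi(x,y,\rho):=f(x)+\sum_tE\,y_tg_t(\xi^t,x^t)+\sum_tE\,\rho_t(x_t-E_{t-1}x_t).\tag{2.2}$$

Consider integrable row vectors $\rho_t$ for which the last series converges for every $x\in U$. Dempster describes his process in two ways.

- **(K)** For some $y$, the triple $(x^0,y,\rho)$ satisfies the Kuhn–Tucker conditions. That is, $y_t$ lies in the dual cone of $Q_t$, complementary slackness holds, and $\nabla_x\phi(x^0,y,\rho)(x-x^0)\le0$ for all $x\in U$ with $x_t\in P_t$ for every $t$.
- **(D)** For each $t$, we have $\pi(z)=\pi(0)+E\rho_tz_t+o(\|z\|)$ for $z\in Z$ vanishing at all times other than $t$.

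We call $\rho$ a *multiplier* if it satisfies (K) or (D). Everything below is valid for either description, or for both together.

## 3. CHARACTERIZATION OF EQUIVALENT MULTIPLIERS

The *centred part* of $\rho$ is

$$w_t:=\rho_t-E_{t-1}\rho_t .$$

Two integrable processes are *equivalent* if they have the same centred part, that is, if their difference is nonanticipative.

**Proposition 3.1.** *Let $\rho$ be a multiplier. Then $\sum_tE|w_t|$ is finite, and every equivalent process is a multiplier in the same sense. All multipliers satisfying (D) are equivalent.*

■ For every bounded random vector $u$,

$$E\,\rho_t(u-E_{t-1}u)=E\,w_tu.\tag{3.1}$$

Hence (2.2), (K) and (D) involve $\rho$ only through $w$. Property (D) determines the left side of (3.1) for all $u$, and so determines $w_t$. Taking $x_t^i=\operatorname{sign}w_t^i$ in the last series of (2.2) gives summability. ■

The most that can be asked, then, is that *some* choice of multiplier satisfy (N) or (S). Even this may fail.

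Let the $\xi_t$ be independent and equal to $\pm1$ with probability $1/2$ each. Take $n=1$, $P_t=Q_t=\mathbb R$, $g_t=0$ and

$$F(x)=-\sum_t\big(b_tx_t+2^{-t}x_t^2\big),\tag{3.2}$$

where the $b_t$ are integrable, $E_{t-1}b_t=0$, and only finitely many are nonzero. For $z\in Z$, the feasible points of (2.1) are $x=v-z$ with $v\in U$ nonanticipative, and

$$f(v-z)=\sum_t\big(Eb_tz_t-2^{-t}Ez_t^2-2^{-t}Ev_t^2\big).$$

Thus $x^0=0$ is the unique optimum, and

$$\pi(z)=\sum_t\big(Eb_tz_t-2^{-t}Ez_t^2\big).\tag{3.3}$$

Moreover, $\nabla_x\phi(0,y,\rho)u=\sum_tE(w_t-b_t)u_t$. Each of (K) and (D) therefore says exactly that $w=b$.

These problems meet Dempster's assumptions. The sets $P_t,Q_t$ are closed convex cones, and $f$ is a continuous concave quadratic on $U$. The conditions of relatively complete recourse D(3.7), finite horizon approximation D(3.8) and regularity D(3.9) are immediate, since $P_t=Q_t=\mathbb R$. Each direction $z\in Z$ has the feasible curve $x(\alpha)=-\alpha z$, which tends to $x^0$.

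**Example 3.2 (no multiplier satisfies (N)).** Take $b_2=\xi_3$ and all other $b_t=0$, assigning the term $-\xi_3x_2$ to $f_3$. Every multiplier has $\rho_2=\xi_3+E_1\rho_2$. This is not $\Sigma_1$-measurable, or even $\Sigma_2$-measurable.

The example also shows where the original argument breaks down. Inequality D(4.7) asserts that a given perturbation is worth at least as much when made earlier. By (3.3), the perturbation $\alpha\xi_3$ is worth $-\alpha^2/2$ at time 1 and $\alpha-\alpha^2/4$ at time 2. Relaxing the constraint on $x_1$ passes no information to $x_2$, whose own constraint remains in force. (The stationarity line of D(3.11), which is printed without the term $w_t$, also fails here.)

**Example 3.3 (no multiplier satisfies (S)).** Put $a_1=a_2=0$ and $a_t=\xi_2\,1\{\xi_3=\dots=\xi_t=1\}$ for $t\ge3$, and let

$$f_t=-a_tx_1-2^{-t}x_t^2 .$$

Each $f_t$ depends only on the history to time $t$, and these functions are uniformly bounded on bounded sets of policies. We obtain (3.2) with $b_1=\xi_2N$ and all other $b_t=0$, where $N$ is the length of the run of ones starting at $\xi_3$.

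Since $\mu(N\ge k)=2^{-k}$ and $N$ is independent of $\xi_2$, the variable $b_1$ is integrable, centred, and essentially unbounded in both directions. Every multiplier has $\rho_1=b_1+\text{constant}$, whereas $E_1\rho_2$ takes at most two values. Hence $\rho_1\ge E_1\rho_2$ fails with positive probability. So does the opposite inequality, which rules out a change of sign convention as a remedy.

## 4. THE MARGINAL VALUE SUPERMARTINGALE

Fix a multiplier $\rho$ with centred part $w$. We begin with nonanticipativity, which holds only when the information constraints drop out of the Lagrangian.

**Lemma 4.1.** *Some multiplier equivalent to $\rho$ satisfies (N) if and only if $w=0$. In that case the zero process is an equivalent multiplier satisfying both (N) and (S).*

■ Property (N) says that the centred part is zero, and equivalent processes have the same centred part. ■

The next result is Dempster's inequality, with its exact range of validity. It needs neither concavity nor differentiability of $\pi$.

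**Theorem 4.2.** *Some multiplier equivalent to $\rho$ satisfies (S) if and only if, for each $t$, there is an integrable $\Sigma_t$-measurable $l_t$ with $l_t\le w_t$. One such multiplier is then*

$$\hat\rho_t:=w_t+\sum_{k<t}l_k .\tag{4.1}$$

■ Suppose the $l_t$ exist. The sum in (4.1) is $\Sigma_{t-1}$-measurable, so $\hat\rho$ is equivalent to $\rho$. For $k>t$ we have $E_tl_k\le E_tw_k=E_tE_{k-1}w_k=0$. Hence, for $s>t$,

$$E_t\hat\rho_s=\sum_{k\le t}l_k+\sum_{t<k<s}E_tl_k\ \le\ \sum_{k\le t}l_k\ \le\ \hat\rho_t .$$

Conversely, if an equivalent $\hat\rho$ satisfies (S), take $l_t:=E_t\hat\rho_{t+1}-E_{t-1}\hat\rho_t$. Then $l_t\le\hat\rho_t-E_{t-1}\hat\rho_t=w_t$. ■

Two cases deserve mention.

- If each $\rho_t$ is bounded, take $l_t=-\|w_t\|_\infty(1,\dots,1)$. This covers all finite scenario trees. It also covers every multiplier with $\rho_t\in L_\infty$, the space printed after D(3.3).
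- If each $w_t$ is $\Sigma_t$-measurable, take $l_t=w_t$. Then $\hat\rho$ is a martingale for $(\Sigma_t)$. In all other cases, no equivalent multiplier is adapted to $(\Sigma_t)$.

The series $\sum_tE|\hat\rho_t|$ need not converge. By (3.1), this has no effect on the Lagrangian.

For bounded multipliers, using upper bounds in (4.1) gives the reverse of (S). Thus (S) reflects a choice of normalization. To express the intended principle that earlier information is worth more, we must relax *all* the constraints from time $t$ onward.

For $A\in\Sigma_{t-1}$, $d\in\mathbb R^n_+$ and $\alpha\ge0$, let $V_t(\alpha;A,d)$ be the supremum of $f(x)$ over those $x\in X$ for which $x+u$ is nonanticipative for some $u\in U$ satisfying

$$u_s=0\quad(s<t),\qquad |u_s|\le\alpha1_Ad\quad(s\ge t).\tag{4.2}$$

On the event $A$, each decision from time $t$ onward may thus be adjusted by at most $\alpha d$ with perfect foresight.

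**Theorem 4.3.** *For every multiplier, the process*

$$M_t:=E_{t-1}\sum_{s\ge t}|w_s|$$

*is nonnegative, integrable, nonanticipative and unchanged by passing to an equivalent multiplier. It is a supermartingale for the filtration $(\Sigma_{t-1})_{t\ge1}$:*

$$M_t\ge E_{t-1}M_s\qquad(t<s).\tag{4.3}$$

*If, in addition, $z\mapsto\sum_sE\rho_sz_s$ is the Fréchet derivative of $\pi$ at $0$ on $Z$, then $M$ is the marginal EVPI, in the sense that*

$$V_t(\alpha;A,d)=f(x^0)+\alpha\,E[1_AM_t]\,d+o(\alpha)\qquad(\alpha\downarrow0).\tag{4.4}$$

■ Integrability follows from Proposition 3.1, and the tower property gives

$$M_t-E_{t-1}M_s=E_{t-1}\sum_{t\le k<s}|w_k|\ \ge\ 0 .$$

The other initial assertions are clear from the definition.

For (4.4), observe that $x+u$ is nonanticipative exactly when $x$ satisfies the constraints of (2.1) with $z_s=u_s-E_{s-1}u_s$. Under (4.2) we have $\|z\|\le2\alpha\|d\|$. By differentiability and (3.1), uniformly over such $u$,

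$$\pi(z)=f(x^0)+\sum_{s\ge t}E\,w_su_s+o(\alpha).$$

The sum is largest for $u_s^i=\alpha1_Ad^i\operatorname{sign}w_s^i$, where it equals $\alpha E[1_AM_t]d$. Taking the supremum over $u$ gives (4.4). ■

As $A$ and $d$ vary, (4.4) determines $M_t$ uniquely. If differentiability is replaced by the supergradient inequality $\pi(z)\le\pi(0)+\sum_sE\rho_sz_s$ on $Z$, the same computation gives

$$V_t(\alpha;A,d)-f(x^0)\le\alpha\,E[1_AM_t]\,d\qquad\text{for every }\alpha\ge0 .$$

A small $M_t$ then guarantees that bounded adjustments made with foresight from time $t$ onward gain little.

The conditioning in (4.3) is on $\Sigma_{t-1}$, the information available when $x_t$ is chosen. It cannot be replaced by $\Sigma_t$. Indeed, take (3.2) with $b_2=\xi_3\,1\{\xi_1=1\}$ and all other $b_t=0$. Then $M_1=1/2$, while $E_1M_2=1\{\xi_1=1\}$.

## 5. AN EXTENSION WITHOUT MULTIPLIERS

If past decisions are held fixed, a marginal value can be defined directly, and no regularity is needed.

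For $0<\alpha\le\infty$, let $X_t(\alpha)$ consist of the $x\in X$ such that $x_s=x_s^0$ for $s<t$, and such that each $x_s$ with $s\ge t$ is within $\alpha$, in every coordinate, of a $\Sigma_{s-1}$-measurable vector. Put

$$G_t(\alpha):=\operatorname*{ess\,sup}_{x\in X_t(\alpha)}E_{t-1}[F(x)-F(x^0)],\qquad m_t:=\liminf_{k\to\infty}\,k\,G_t(1/k).$$

We use one standard fact. If a nonempty family of random variables is closed under pairwise maxima, then it contains a sequence increasing almost surely to its essential supremum (Neveu, 1975, Proposition VI-1-1).

**Proposition 5.1.** *Assume only that $F(x)$ is integrable for $x\in X$ and that $x^0$ is optimal. Then $G(\alpha)$ and $m$ are nonanticipative $[0,\infty]$-valued supermartingales for $(\Sigma_{t-1})_{t\ge1}$. Each is integrable if its first term is finite.*

■ Nonanticipativity is clear, and nonnegativity follows from $x^0\in X_t(\alpha)$.

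If $x,x'\in X_{t+1}(\alpha)$ and $A\in\Sigma_t$, then $1_Ax+1_{A^c}x'\in X_{t+1}(\alpha)$, and its payoff is $1_AF(x)+1_{A^c}F(x')$. The family defining $G_{t+1}(\alpha)$ is therefore closed under pairwise maxima. It contains $0$, so there are $x^{(j)}\in X_{t+1}(\alpha)$ with

$$0\le E_t[F(x^{(j)})-F(x^0)]\uparrow G_{t+1}(\alpha).$$

Since $X_{t+1}(\alpha)\subset X_t(\alpha)$, monotone convergence yields

$$E_{t-1}G_{t+1}(\alpha)=\lim_jE_{t-1}[F(x^{(j)})-F(x^0)]\le G_t(\alpha).$$

Set $\alpha=1/k$, multiply by $k$ and apply the conditional Fatou lemma to obtain $E_{t-1}m_{t+1}\le m_t$. Finally, the first term of each process is a constant which bounds all its expectations. ■

We do not assert that $m$ agrees with the sum of the coordinates of $M$. The definition of $V_t$ allows earlier decisions to be reoptimized, whereas that of $G_t$ does not.

## 6. ACKNOWLEDGEMENTS

The formulation, and the principle that information received earlier is worth at least as much, are due to Dempster (1981). The case $\alpha=\infty$ of Proposition 5.1 is a form of the total EVPI supermartingale of Dempster (2004), and the pasting argument is standard in dynamic programming.

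Centred multipliers and their martingale property go back to Rockafellar and Wets (1976). Identity (3.1) is well known and appears, for example, in Evstigneev, Vanaei and Zhitlukhin (2025). Perturbation by an anticipative term, as in (4.2), is used by Pennanen and Perkkiö (2018). Valuing information through small increases in the flexibility of decisions is an idea of Evstigneev, Klein Haneveld and Mirman (1999). Formula (4.1) is modelled on the Doob decomposition.
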